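# Minibatch Optimal Transport Is a Bayesian Bootstrap: Exact Representation and Bias for Arbitrary Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minibatch optimal transport (OT) pairs $k$ source samples with $k$ target samples by solving an assignment problem. The law $\overline\pi_k$ of a matched pair is the coupling on which OT-based flow matching is trained. We identify this coupling exactly. For every absolutely continuous source, every target and every $k$, it is the average of the semidiscrete OT plans from the *whole* source to $k$ target samples carrying uniform Dirichlet weights. The identity comes from a distribution-free law for the dual variables of random assignment problems, which also gives a short proof of Parisi's formula. We then bound the cost bias for a log-concave source and an arbitrary target with finite second moment. The bias lies between the excess cost of transport with density at most $k$ and the average of this excess over density bounds below $k/24$. These bounds involve neither the dimension nor the regularity of the OT map. For a Gaussian source, they determine the polynomial decay rate of the bias for every target.

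## 1 Introduction

Flow matching (FM) trains a generative model on pairs drawn from a coupling of a source $\mu$ and a data distribution $\nu$. The OT plan would give straight trajectories, but it is rarely available. The usual substitute matches small random batches optimally (Fatras et al., 2020; Pooladian et al., 2023; Tong et al., 2024). Another approach solves a semidiscrete problem between the continuous source and the dataset (Mousavi-Hosseini et al., 2026).

Boïté, Delon and Nadjahi (2026) studied the coupling produced by the first approach, the expected batch OT plan $\overline\pi_k$. For a Gaussian source and a finitely supported target, they proved that its cost bias is $O(k^{-1})$ and that it defines a flow. Jeon (2026) found the sharp asymptotics of $W_2(\overline\pi_k,\pi^\star)$ for such targets. Both rates describe batches that are large enough to contain every atom many times.

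Boïté et al. leave two basic questions open. What regularization does minibatching apply to the OT plan, given that it visibly differs from entropic regularization? And how large is the bias for a general target? The second question matters in practice, where a batch is much smaller than the dataset and the OT map has no known regularity.

**Contributions.**

1. In Section 3 we answer the first question by an identity. Minibatch OT is exact semidiscrete OT toward a Bayesian bootstrap of the target batch (Theorem 3). The reason is that the source masses of the cells of a random assignment problem are exactly Dirichlet distributed, whatever the source and the geometry (Theorem 2).
2. In Sections 4.1 and 4.2 we show that the batch size acts as a bound on the density of the plan, with numerical constants, for every log-concave source and every target (Theorem 5). This gives optimal worst-case rates without regularity of the OT map.
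3. In Section 4.3 we treat a Gaussian source and an arbitrary target. We identify the exponent of the bias, prove that the flow is well posed, and transfer the bounds to the training loss, the straightness and the terminal map.

## 2 Background on optimal transport and flow matching

### 2.1 Reminders on optimal transport

Throughout, $\mu,\nu\in\mathcal P_2(\mathbb R^d)$ and $\mu$ is absolutely continuous. We write $\Pi(\mu,\nu)$ for the set of couplings and $\pi^\star(\mu,\nu)$ for the unique OT plan for the cost $\|x-y\|^2$.

**Batches.** Let $\widehat\mu_k,\widehat\nu_k$ be the empirical measures of independent samples $X_1,\dots,X_k\sim\mu$ and $Y_1,\dots,Y_k\sim\nu$. The OT plan $\widehat\pi_k$ between them is almost surely unique. The expected batch OT plan and its bias are
$$
\overline\pi_k=\mathbb E[\widehat\pi_k]\in\Pi(\mu,\nu),\qquad
b_k=\int\|x-y\|^2\,\mathrm d\overline\pi_k-W_2^2(\mu,\nu)=\mathbb E[W_2^2(\widehat\mu_k,\widehat\nu_k)]-W_2^2(\mu,\nu).
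$$
We have $\overline\pi_1=\mu\otimes\nu$ and $0\le b_k\le b_1$.

**Semidiscrete transport.** If $\rho$ is finitely supported, the OT map from $\mu$ to $\rho$ is the gradient of a maximum of affine functions whose slopes are the atoms of $\rho$. The regions where it is constant are the Laguerre cells (Peyré and Cuturi, 2019, Section 5).

**Capacity constraints.** Korman and McCann (2015) studied transport with an upper bound on the density of the plan. For $L\ge1$, we denote its excess cost by
$$
\Delta(L)=\inf\Big\{\int\|x-y\|^2\,\mathrm d\pi:\ \pi\in\Pi(\mu,\nu),\ \pi\le L\,\mu\otimes\nu\Big\}-W_2^2(\mu,\nu).
$$
This is a deterministic, nonincreasing function with $\Delta(1)=b_1$. We set $\Delta(L)=\Delta(1)$ for $0<L<1$.

### 2.2 Reminders on flow matching

Given $(X,Y)\sim\pi$, let $Z_t=(1-t)X+tY$ have law $\mu_t$. The FM velocity is $u_t(z)=\mathbb E[Y-X\mid Z_t=z]$, and $(\mu_t,u_t)$ solves the continuity equation. Samples are generated by integrating $\dot z=u_t(z)$ from $z(0)\sim\mu$.

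## 3 Expected batch optimal transport plan: an exact representation

The results of this section are proved in Appendix A.

### 3.1 Law of the batch cells

The first result uses no geometry. Let $c_1,\dots,c_M$ be measurable functions, where $c_j(x)$ is the cost of giving label $j$ to the point $x$. We only assume that, for $X\sim\mu$,
$$
c_j(X)-c_l(X)\ \text{ has no atoms whenever } j\ne l. \tag{1}
$$
This holds for $c_j(x)=\|x-v_j\|^2$ with distinct $v_j$. An *assignment with counts* $n\in\mathbb N^M$ gives label $j$ to exactly $n_j$ points. We write $e_j$ for the $j$-th basis vector.

**Definition 1 (Batch cells).** Let $n_1,\dots,n_M\ge1$ be integers with sum $k$, and let $X_1,\dots,X_{k-1}\sim\mu$ be independent. Let $A_j$ be the least total cost of assigning these $k-1$ points with counts $n-e_j$. The batch cells are
$$
C_j=\{x:\ c_j(x)+A_j<c_l(x)+A_l\ \text{ for all } l\ne j\}.
$$

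If a $k$-th point falls in $C_j$, the optimal assignment with counts $n$ gives it label $j$.

**Theorem 2 (Dirichlet law).** *Under (1),*
$$
(\mu(C_1),\dots,\mu(C_M))\sim\operatorname{Dirichlet}(n_1,\dots,n_M).
$$
*In particular, for $k$ distinct targets the vector of masses is uniform on the simplex.*

For the quadratic cost on the line, the cells are intervals between order statistics, and this is the classical law of uniform spacings (Wilks, 1941). In higher dimension, Ndiaye (2025) used these cells for conformal prediction and showed by exchangeability that, for distinct targets, each has mean mass $1/k$.

Exact laws for dual variables are known for particular cost distributions: exponential entries (Nair et al., 2005), uniform entries (Mordant, 2026), and the random polytopes of Dempster's model for categorical data (see Jacob et al., 2021). To our knowledge, the distribution-free joint law is new.

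### 3.2 Representation of the plan

Let $w$ be uniform on the simplex of $\mathbb R^k$ and independent of the target batch. The random measure
$$
\widetilde\nu_k=\sum_{j=1}^k w_j\,\delta_{Y_j}
$$
is the Bayesian bootstrap of that batch (Rubin, 1981).

**Theorem 3 (Exact representation).** *For every $k\ge1$,*
$$
\overline\pi_k=\mathbb E\big[\pi^\star(\mu,\widetilde\nu_k)\big],
\qquad\text{and hence}\qquad
\mathbb E[W_2^2(\widehat\mu_k,\widehat\nu_k)]=\mathbb E[W_2^2(\mu,\widetilde\nu_k)].
$$
*Both identities also hold for any fixed target batch, with repetitions allowed.*

Sampling the source therefore has exactly the same average effect as reweighting the target batch at random. Entropic OT keeps the marginals and penalizes the plan. Minibatch OT keeps the objective, perturbs one marginal, and averages the exact solutions.

The identity also converts between batch size and the accuracy of a semidiscrete solver. If $\nu$ has $M$ atoms, then $\mathbb E\sum_jw_j^2=2/(k+1)$ gives
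$$
\mathbb E\,\chi^2(\widetilde\nu_k\,\|\,\nu)=\frac{2(M-1)}{k+1}.
$$
Thus batch size $k$ corresponds to semidiscrete OT with unbiased marginal errors of this size. If the target batch contains the atoms in exact proportions, Theorem 2 gives $(M-1)/(k+1)$ instead. This is an exact form of the halving of covariance that Jeon (2026) obtains asymptotically.

### 3.3 Illustration on the random assignment problem

**Example 4 (Parisi's formula).** The optimal assignment in a $k\times k$ matrix of independent standard exponentials has expected cost $\sum_{i\le k}i^{-2}$. This was conjectured by Parisi and proved by Linusson and Wästlund (2004) and Nair et al. (2005). Appendix A.4 deduces it from Theorem 2 in a few lines.

## 4 Bias for arbitrary targets and consequences for flow matching

In this section $\mu$ has a log-concave density, and $\nu\in\mathcal P_2(\mathbb R^d)$ is arbitrary. Proofs are in Appendix B.

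### 4.1 Batch size as a capacity constraint

A source point has only $k$ possible partners, so $\overline\pi_k\le k\,\mu\otimes\nu$. The next theorem shows that this restriction, averaged over smaller capacities, accounts for the whole bias.

**Theorem 5 (Dimension-free bounds on the bias).**

1. *(Bias.) For every $k\ge1$,*
$$
\Delta(k)\ \le\ b_k\ \le\ \frac{24}{k}\int_0^{k/24}\Delta(L)\,\mathrm dL .
$$
2. *(Gain over independent pairing.) For every $k\ge2$,*
$$
\Big(1-\frac5{\log k}\Big)\big(\Delta(1)-\Delta(k)\big)\ \le\ b_1-b_k\ \le\ \Delta(1)-\Delta(k).
$$

The bounds in the first statement have the same order when $\Delta$ decays polynomially more slowly than $1/L$. Indeed, if $\Delta(L)\le R\,(k/L)^\alpha\Delta(k)$ for $1\le L\le k$, with $0\le\alpha<1$, then
$$
\Delta(k)\le b_k\le\frac{24^\alpha R}{1-\alpha}\,\Delta(k).
$$
If $\Delta(L)\sim cL^{-2/s}$ with $s>2$, the ratio $b_k/\Delta(k)$ is asymptotically between $1$ and $24^{2/s}s/(s-2)$. The upper value tends to $1$ as the intrinsic dimension $s$ grows. At the critical decay $1/L$ the two bounds differ by a logarithm, and each can be the correct one.

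**Example 6 (Both bounds are attained).** For $\mu=\nu$ uniform on $[0,1]^2$, we have $\Delta(L)\asymp1/L$, and $b_k\asymp(\log k)/k$ by Ajtai et al. (1984).

Now let $\mu$ have $d$ independent standard exponential coordinates, and let $\nu$ be uniform on $\{-e_j/2:j\le d\}$. For $d$ large compared with $k$, we again have $\Delta(L)\asymp1/L$ on $[1,k]$, but $b_k\asymp1/k$.

The proof of Theorem 5 starts from Theorem 3, which expresses the gain as the mean dual price of one atom inserted into an independent semidiscrete problem. Since the source in that problem is $\mu$ itself, its log-concavity can be used to bound the price by a one-dimensional rearrangement. The use of Brunn–Minkowski-type inequalities to control the dual problem follows Delalande and Mérigot (2023).

### 4.2 Rates for the cost

Any coupling with bounded density now gives a bound on the bias. For example, if $\nu$ is finitely supported with smallest weight $q$, then $\Delta(1/q)=0$. Hence $b_k\le24\,b_1/(qk)$ for all $k$, which makes the rate of Boïté et al. explicit.

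For $F\in C^2([0,1]^s;\mathbb R^d)$, define the seminorm
$$
K(x)=\sup_{u\in[0,1]^s}\max\Big(\big\|\nabla_u\langle x,F(u)\rangle\big\|,\ \big\|\nabla_u^2\langle x,F(u)\rangle\big\|_{\rm op}\Big).
$$

**Corollary 7 (Rates without regularity).** *Let $\nu$ be any probability measure on $F([0,1]^s)$. Then, with $C_s$ depending only on $s$,*
$$
b_k\le C_s\,\|K\|_{L^1(\mu)}\,k^{-2/s}\quad(s\ge3),\qquad\quad
b_k\le C_2\,\|K\|_{L^\infty(\mu)}\,\frac{\log(2k)}k\quad(s=2).
$$

Taking $F$ affine covers every bounded target. The rates are attained when $\mu=\nu$ is uniform on a cube.

The general bounds of Chizat et al. (2020) and Hundrieser et al. (2024) pass through the absolute error. They give $k^{-1/2}$ for $s\le3$ and $k^{-1/2}\log k$ for $s=4$. The faster rates were known under regularity assumptions on the transport problem (Manole et al., 2024; Xu, 2026). Here the target may be singular or disconnected.

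### 4.3 Flow matching with a Gaussian source

**Proposition 8 (Exponent and flow).** *Let $\mu=\mathcal N(0,I_d)$, and let $u_t$ be the velocity induced by $\overline\pi_k$.*

1. *(Exponent.) We have $b_k\ge b_1/(2k)$. If $\nu$ is not a point mass, then*
$$
\liminf_{k\to\infty}\frac{-\log b_k}{\log k}=\min\Big(1,\ \liminf_{k\to\infty}\frac{-\log\Delta(k)}{\log k}\Big).
$$
2. *(Flow.) For $\mu$-a.e. $x$, the ODE $\dot z=u_t(z)$, $z(0)=x$, has a unique solution $\phi_t(x)$ on $[0,1)$. It has a limit $\phi_1(x)$, and $(\phi_t)_\sharp\mu=\mu_t$ for all $t\in[0,1]$.*
3. *(Errors.) With $(X,Y)\sim\overline\pi_k$, the three nonnegative quantities*
$$
\int_0^1\mathbb E\|Y-X-u_t(Z_t)\|^2\,\mathrm dt,\qquad
\int_0^1\mathbb E\|\dot\phi_t(X)-(\phi_1(X)-X)\|^2\,\mathrm dt,\qquad
\mathbb E\|\phi_1(X)-X\|^2-W_2^2(\mu,\nu)
$$
*sum to $b_k$.*

These quantities are the minimal training loss, the deviation from straightness, and the excess cost of the terminal map. Their sum therefore obeys both bounds of Theorem 5(1). The decomposition is that of Liu et al. (2023). The second statement makes it available for every target, whereas Boïté et al. construct the flow for finite supports.

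## 5 Conclusion

The expected batch OT plan is an average of exact OT plans from the population source to a Dirichlet-weighted target batch. This turns questions about the mean of a two-sample matching into questions about semidiscrete transport. For log-concave sources, it shows that the bias is governed by capacity-constrained transport, at every batch size and in every dimension.

**Limitations and future directions.**

- When $\Delta$ decays like $1/L$ or faster, the bounds of Theorem 5(1) need not have the same order. We do not know whether $k\,b_k\ge c\max_{L\le k}L\Delta(L)$ always holds.
- Theorem 5 needs an assumption on the source. If $\mu=\nu$ is uniform on $[0,1]\cup[2,3]$, then $\Delta(L)=O(L^{-2})$, while the imbalance between the intervals forces $b_k\gtrsim k^{-1/2}$.
- The results concern exact assignments and exact velocities. They do not cover Sinkhorn batches, learned velocities or time discretization.

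## A Proofs for Section 3

We first count the sample points inside each batch cell (A.1). We then compute all moments of the cell masses (A.2), and deduce the representation (A.3) and Parisi's formula (A.4).

### A.1 Balanced prices

Given $a\in\mathbb R^M$, a label $j$ is *tight* for $x$ if it minimizes $c_j(x)+a_j$. Let $C_j(a)$ be the set of points whose only tight label is $j$.

Let $n_1,\dots,n_M\ge1$ have sum $k$. We call $a$ *$n$-balanced* for $x_1,\dots,x_{k-1}$ if, for every $j$, some assignment with counts $n-e_j$ uses only tight labels.

A finite family of points is *generic* if, for every $a$, the bipartite graph joining each point to its tight labels has no cycle. An i.i.d. sample is almost surely generic. Indeed, suppose a cycle passes through distinct points $X_{i_1},\dots,X_{i_r}$, where $X_{i_t}$ has tight labels $j_{t-1}\ne j_t$ and $j_0=j_r$. Summing the tightness relations eliminates $a$ and gives
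$$
\sum_{t=1}^r\big(c_{j_t}-c_{j_{t-1}}\big)(X_{i_t})=0 .
$$
By (1), the left side is a sum of independent atomless variables. This event is therefore null, and there are finitely many possible cycles.

The next lemma is a form of the tropical Cramer rule (Richter-Gebert et al., 2005). Related degree counts appear in Postnikov (2009). We include a proof.

**Lemma 9.** *The $n$-balanced vectors for $x_1,\dots,x_{k-1}$ are exactly the vectors $(A_j+t)_{j\le M}$, $t\in\mathbb R$. If the family is generic and $a$ is $n$-balanced, then $C_j(a)$ contains exactly $n_j-1$ of the points.*

*Proof.* The case $M=1$ is immediate, so let $M\ge2$.

*Existence.* Consider the transport problem with unit supply at each of the $k-1$ points and demand $n_j-1/M$ at label $j$. By linear programming duality, there are a vector $a$ and a feasible fractional plan that uses only tight labels.

For a set $S$ of labels, let $N(S)$ be the number of points with a tight label in $S$. Feasibility gives $N(S)\ge\sum_{j\in S}n_j-|S|/M$. Since $N(S)$ is an integer,
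$$
N(S)\ge\sum_{j\in S}n_j\qquad\text{whenever }|S|<M. \tag{2}
$$
Also $N(\{1,\dots,M\})=k-1$. For each $j$, these are Hall's conditions for the counts $n-e_j$. Hence $a$ is $n$-balanced.

*Uniqueness.* For any $a$, an assignment with counts $n-e_j$ costs at least
$$
\sum_i\min_l\big(c_l(x_i)+a_l\big)-\langle n,a\rangle+a_j,
$$
with equality if it uses only tight labels. If $a$ is balanced, this expression equals $A_j$. Thus $A_j-a_j$ does not depend on $j$.

*Count.* Apply (2) to the set of labels other than $j$. It shows that at most $(k-1)-(k-n_j)=n_j-1$ points lie in $C_j(a)$.

Suppose that $t$ points have several tight labels. The bipartite graph then has at least $k-1+t$ edges on $k-1+M$ vertices. It is a forest, so $t\le M-1$. Hence at least $k-M=\sum_j(n_j-1)$ points lie in the cells, and all the upper bounds are equalities. ∎

### A.2 The Dirichlet law (Theorem 2)

We compute moments by double counting over subsamples, as Campi and Garatti (2008) do for the violation probability of a random convex program.

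Write $m_j=\mu(C_j)$. Fix nonnegative integers $r_1,\dots,r_M$ with sum $N$, and draw $k-1+N$ independent points from $\mu$. For a set $I$ of $k-1$ indices, let $a^I$ be $n$-balanced for $(X_i)_{i\in I}$. Let $E_I$ be the event that, for each $j$, exactly $r_j$ of the other $N$ points lie in $C_j(a^I)$. Conditioning on $(X_i)_{i\in I}$ gives
$$
\mathbb P(E_I)=\frac{N!}{\prod_jr_j!}\ \mathbb E\prod_jm_j^{r_j}. \tag{3}
$$

Let $a^*$ be $(n+r)$-balanced for the whole sample. We claim that $E_I$ occurs if and only if the points outside $I$ consist of $r_j$ points of $C_j(a^*)$ for each $j$.

Suppose $E_I$ occurs. Extend each tight assignment of $I$ by giving every other point its tight label. This shows that $a^I$ is $(n+r)$-balanced for the whole sample. By Lemma 9, $a^I$ and $a^*$ have the same cells, so the points outside $I$ have the stated form.

Conversely, suppose they have this form. Take an assignment with counts $n+r-e_j$ that is tight for $a^*$. It must give each point outside $I$ its only tight label, so its restriction to $I$ has counts $n-e_j$. Thus $a^*$ is $n$-balanced for $I$. By Lemma 9 it has the same cells as $a^I$, and $E_I$ occurs.

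Almost surely, $C_j(a^*)$ contains exactly $n_j+r_j-1$ sample points. The claim therefore gives
$$
\sum_I\mathbf 1_{E_I}=\prod_j\binom{n_j+r_j-1}{r_j}\qquad\text{almost surely.}
$$
There are $\binom{k-1+N}{N}$ sets $I$. Taking expectations and using (3),
$$
\mathbb E\prod_jm_j^{r_j}=\frac{(k-1)!}{(k-1+N)!}\prod_j\frac{(n_j+r_j-1)!}{(n_j-1)!}.
$$
These are the moments of $\operatorname{Dirichlet}(n_1,\dots,n_M)$, and moments determine a law on $[0,1]^M$. ∎

### A.3 Representation of the plan (Theorem 3)

Fix a target batch. Let $v_1,\dots,v_M$ be its distinct values, let $n_j$ be their multiplicities, and put $c_j(x)=\|x-v_j\|^2$.

By (1), two different assignments of $X_1,\dots,X_k$ almost surely have different costs. The optimal assignment $\tau$ with counts $n$ is thus unique. By exchangeability, $\mathbb E[\widehat\pi_k]$ is the law of $(X_k,v_{\tau(k)})$.

The best assignment with $\tau(k)=j$ costs $c_j(X_k)+A_j$. Hence $v_{\tau(k)}=T(X_k)$ almost surely, where $T=v_j$ on $C_j$. The map $T$ depends only on $X_1,\dots,X_{k-1}$, so
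$$
\mathbb E[\widehat\pi_k]=\mathbb E\big[(\mathrm{id},T)_\sharp\mu\big].
$$

The map $T$ minimizes $c_j(x)+A_j$ pointwise, and the term $A_j$ has the same integral under all couplings with a given target marginal. Therefore
$$
(\mathrm{id},T)_\sharp\mu=\pi^\star\Big(\mu,\ \sum_j\mu(C_j)\,\delta_{v_j}\Big).
$$
By Theorem 2, the weights have law $\operatorname{Dirichlet}(n)$. This is also the law obtained by adding the coordinates of $w$ over equal targets. This proves the identity for a fixed batch. Averaging over the batch and integrating the cost completes the proof. ∎

### A.4 Parisi's formula (Example 4)

Let $P_k$ be the expected optimal cost, with $P_0=0$. Take $M=k$, $n_j=1$, $c_j(x)=x_j$ and $\mu=\operatorname{Exp}(1)^{\otimes k}$. Reorder the labels so that $A_1\le\dots\le A_k$, and put $a_j=A_j-A_1$.

Under $\mu$, the variable $\min_l(x_l+a_l)$ has survival function $S(t)=\exp(-\sum_l(t-a_l)_+)$, and $m_j=\int_{a_j}^\infty S$. Thus $m_1\ge\dots\ge m_k$. With $m_{k+1}=0$ and $a_{k+1}=\infty$,
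$$
D_r:=r(m_r-m_{r+1})=S(a_r)-S(a_{r+1}).
$$
The linear map $m\mapsto D$ sends the ordered simplex bijectively onto the simplex. By Theorem 2, $D$ is uniform on the simplex.

It follows that $S(a_2),\dots,S(a_k)$ are the decreasing order statistics of $k-1$ uniform variables. Taking logarithms, $r(a_{r+1}-a_r)$ has mean $1/(k-r)$. With $H_k=\sum_{r\le k}1/r$,
$$
P_k=\mathbb E[A_1+m_1]=\mathbb EA_1+\sum_{r\le k}\frac{\mathbb ED_r}{r}=\mathbb EA_1+\frac{H_k}k,
$$
$$
P_{k-1}=\frac1k\,\mathbb E\sum_jA_j=\mathbb EA_1+\frac1k\sum_{r<k}\frac{k-r}{r(k-r)}=\mathbb EA_1+\frac{H_{k-1}}k .
$$
Hence $P_k-P_{k-1}=k^{-2}$. ∎

## B Proofs for Section 4

We prove a rearrangement inequality (B.1) and use it to bound the price of an inserted atom (B.2). Theorem 5 follows by averaging (B.3). The remaining subsections treat its consequences.

**Notation for the proofs.** Translating $\mu$ changes neither $b_k$ nor $\Delta$, so in B.1–B.3 we assume that $\mu$ is centered. Put
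$$
G_k=\int\langle x,y\rangle\,\mathrm d\overline\pi_k=\frac{b_1-b_k}2,\qquad G(L)=\frac{\Delta(1)-\Delta(L)}2 .
$$
For $L\ge1$, $G(L)$ is the supremum of $\int\langle x,y\rangle\,\mathrm d\pi$ over couplings $\pi\le L\,\mu\otimes\nu$.

A *polyhedral* function is a maximum of finitely many affine functions, and $f^*$ denotes the Legendre transform. For finitely supported $\rho$, let $\varphi_\rho$ be the polyhedral potential of Section 2.1, normalized by $\int\varphi_\rho\,\mathrm d\mu=0$. It is unique because the support of $\mu$ is convex. The equality case of Young's inequality gives
$$
\int\langle x,y\rangle\,\mathrm d\pi^\star(\mu,\rho)=\int\varphi_\rho^*\,\mathrm d\rho. \tag{4}
$$

For $0<m<1$, let $Q_f(m)=\inf\{t:\mu(f\le t)\ge m\}$. If $f\in L^2(\mu)$ has mean zero and $L\ge1$, define
$$
V_f(L)=-L\int_0^{1/L}Q_f=\sup\Big\{-\int f\,\mathrm d\sigma:\ \sigma\le L\mu\ \text{a probability measure}\Big\}.
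$$
Set $V_f(L)=0$ for $L<1$. Then $V_f$ is nondecreasing and $0\le V_f(L)\le\sqrt L\,\|f\|_{L^2(\mu)}$.

Log-concavity enters through the inequality of Prékopa (1971). For convex sets $A,B$ and $0<t<1$,
$$
\mu\big((1-t)A+tB\big)\ge\mu(A)^{1-t}\mu(B)^t. \tag{5}
$$

### B.1 A rearrangement inequality

**Lemma 10.** *Let $f,g$ be polyhedral with mean zero under $\mu$. Assume that $g\ge-P$ and that $g^*(\nabla f)<\infty$ $\mu$-a.e. Then for every $\beta>0$,*
$$
J:=\int(f^*-g^*)(\nabla f)\,\mathrm d\mu\ \le\ \beta P-\int_0^1V_f(1/m)\,\frac{\beta^2}{(\beta+m)^2}\,\mathrm dm .
$$

*Proof.* For $0<t<1$, define the convex function
$$
f_t(z)=\inf\{(1-t)f(x)+tg(x'):\ (1-t)x+tx'=z\}.
$$
It is at most $(1-t)f+tg$. By Young's inequality, $f_t(z)\ge\langle z,v\rangle-(1-t)f^*(v)-tg^*(v)$ for every $v$. Thus $f_t$ is finite and integrable. Choosing $v=\nabla f(z)$ gives $f_t\ge f+t(f^*-g^*)(\nabla f)$ almost everywhere, so
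$$
tJ\le\int f_t\,\mathrm d\mu. \tag{6}
$$

Put $r=\beta/(1+\beta)$, $h(m)=r+(1-r)m$ and $h_t(m)=m^{1-t}h(m)^t$. On the set
$$
(1-t)\{f\le Q_f(m)\}+t\{g\le Q_g(h(m))\},
$$
we have $f_t\le(1-t)Q_f(m)+tQ_g(h(m))$. By (5), this set has mass at least $h_t(m)$. Hence
$$
Q_{f_t}(h_t(m))\le(1-t)Q_f(m)+tQ_g(h(m)).
$$
The map $h_t$ is an increasing diffeomorphism of $(0,1)$. Multiply by $h_t'$ and integrate. Using (6) and $\int_0^1Q_f=0$, we obtain
$$
J\le(1-t)\int_0^1Q_f\,\frac{h_t'-1}t\,\mathrm dm+\int_0^1(Q_g\circ h)\,h_t'\,\mathrm dm .
$$

We have $h_t'=(h/m)^t(1-tr/h)$. As $t\downarrow0$,
$$
h_t'\to1,\qquad\frac{h_t'-1}t\to\eta:=\log\frac hm-\frac rh .
$$
For $t\le1/4$, both expressions are bounded in absolute value by $m^{-1/4}(1+\log(1/m))$. This function, $Q_f$ and $Q_g\circ h$ all belong to $L^2(0,1)$. Dominated convergence gives
$$
J\le\int_0^1Q_f\,\eta\,\mathrm dm+\int_0^1Q_g\circ h\,\mathrm dm .
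$$

Since $g$ has mean zero and $g\ge-P$, the second integral satisfies
$$
\int_0^1Q_g\circ h\,\mathrm dm=-\frac1{1-r}\int_0^rQ_g\le\beta P.
$$

For the first integral, note that
$$
\int_0^mQ_f=-mV_f(1/m),\qquad \eta'(m)=-\frac{r^2}{m\,h(m)^2}=-\frac{\beta^2}{m(\beta+m)^2}.
$$
The primitive is $O(\sqrt m)$ at $0$ and vanishes at $1$. Integration by parts therefore has no boundary terms, and gives
$$
\int_0^1Q_f\,\eta\,\mathrm dm=-\int_0^1V_f(1/m)\,\frac{\beta^2}{(\beta+m)^2}\,\mathrm dm .\qquad∎
$$

### B.2 The price of an inserted atom

The next bound expresses the price after insertion through the potential before insertion.

**Lemma 11.** *Let $\rho$ be finitely supported, $y\in\mathbb R^d$ and $0<p<1$. Put $\rho'=(1-p)\rho+p\delta_y$, $\theta=p/(1-p)$ and $f=\varphi_\rho-\langle\cdot,y\rangle$. For every $\lambda>0$, with $\beta=\theta+\lambda$,*
$$
\lambda\,\varphi_{\rho'}^*(y)\ \ge\ \int_0^1V_f(1/m)\,\frac{\beta^2}{(\beta+m)^2}\,\mathrm dm-\theta\,V_f(1/p).
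$$

*Proof.* Put $g=\varphi_{\rho'}-\langle\cdot,y\rangle$ and $P=\varphi_{\rho'}^*(y)=-\min g$. Both $f$ and $g$ have mean zero. The quantity in Lemma 10 is
$$
J=\int(\varphi_\rho^*-\varphi_{\rho'}^*)\,\mathrm d\rho,
$$
which is finite because every atom of $\rho$ is an atom of $\rho'$.

Choose a set $C\subseteq\{\nabla\varphi_{\rho'}=y\}$ with $\mu(C)=p$. Then $g=-P$ on $C$, and $\nabla\varphi_{\rho'}$ pushes $\mu|_{C^c}$ to $(1-p)\rho$. At $v=\nabla\varphi_{\rho'}(x)$, Young's inequality gives
$$
\varphi_\rho^*(v)-\varphi_{\rho'}^*(v)\ge\varphi_{\rho'}(x)-\varphi_\rho(x)=g(x)-f(x).
$$
Integrating over $C^c$,
$$
(1-p)J\ge\int_{C^c}(g-f)\,\mathrm d\mu=\int_C(f-g)\,\mathrm d\mu\ge p\big(P-V_f(1/p)\big).
$$
Thus $J\ge\theta P-\theta V_f(1/p)$. Combining this with Lemma 10 proves the claim. ∎

### B.3 Bounds on the bias (Theorem 5)

Since $\widehat\pi_k\le\frac1k\sum_{i,j}\delta_{(X_i,Y_j)}$, we have $\overline\pi_k\le k\,\mu\otimes\nu$. This gives $\Delta(k)\le b_k$, which is also the upper bound in the second statement.

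For $k\le24$, the other two inequalities follow from $b_k\le b_1$. Assume now that $k\ge25$, and set $\lambda=16/k$.

**Step 1: Reduction to one inserted atom.** By Theorem 3, (4) and symmetry,
$$
G_k=k\,\mathbb E\big[w_k\,\varphi^*_{\widetilde\nu_k}(Y_k)\big].
$$
Write $\widetilde\nu_k=(1-w_k)\rho+w_k\delta_{Y_k}$. Then $\rho$, $w_k$ and $Y_k$ are independent, $\rho$ has the law of $\widetilde\nu_{k-1}$, and $w_k$ has density $(k-1)(1-p)^{k-2}$. Therefore
$$
G_k=\mathbb E\big[\varphi^*_{(1-p)\rho+p\delta_Y}(Y)\big],
$$
where $\rho$, $Y\sim\nu$ and $p$ are independent, and $p$ has density $k(k-1)p(1-p)^{k-2}$.

**Step 2: Averaging Lemma 11.** Let $f=\varphi_\rho-\langle\cdot,Y\rangle$ and $V(L)=\mathbb E[V_f(L)]$. The function $f$ has mean zero and Lipschitz constant at most $\|Y\|+\max_{j<k}\|Y_j\|$. Thus $V(L)=O(\sqrt L)$, and all the integrals below are finite.

Since $f$ is independent of $p$ and $V$ vanishes on $(0,1]$, Lemma 11 gives
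$$
G_k\ge\int_0^\infty V(1/m)\,\omega(m)\,\mathrm dm,
\qquad
\lambda\,\omega(m)=\mathbb E\frac{\beta^2}{(\beta+m)^2}-k(k-1)m^2(1-m)_+^{k-3}.
$$

**Step 3: The weight is a probability density.** The first term of $\lambda\omega$ integrates to $\mathbb E\beta$ and the second to $\mathbb E\theta$. Hence $\int_0^\infty\omega=1$.

To check the sign, put $x=km$. Since $\beta\ge\lambda$,
$$
\frac\beta{\beta+m}\ge\frac1{1+x/16}\ge e^{-x/16}.
$$
On the other hand, $(k-3)/(2k)\ge0.44$ and $x\le e^{x/e}$, so
$$
\sqrt{k(k-1)}\;m\,(1-m)_+^{(k-3)/2}\le xe^{-0.44x}\le e^{-(0.44-1/e)x}\le e^{-x/16}.
$$
Therefore $\omega\ge0$.

**Step 4: Comparison with a uniform law.** We have $\mathbb E\theta=2/(k-2)$ and $\mathbb E\theta^2=6/((k-2)(k-3))$. Thus
$$
m^2\omega(m)\le\frac{\mathbb E\beta^2}\lambda=\frac{16}k+\frac4{k-2}+\frac{3k}{8(k-2)(k-3)}\le\frac{24}k .
$$
If $m$ has density $\omega$, then $L=1/m$ has density at most $24/k$. It therefore stochastically dominates the uniform law on $[0,k/24]$. Since $V$ is nondecreasing,
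$$
G_k\ge\frac{24}k\int_0^{k/24}V(L)\,\mathrm dL. \tag{7}
$$

**Step 5: Testing against a plan with bounded density.** Let $L\ge1$, and let $\pi\le L\,\mu\otimes\nu$ be a coupling. Its conditional laws satisfy $\pi_y\le L\mu$ for $\nu$-a.e. $y$. Hence
$$
V_f(L)\ge\int\big(\langle x,Y\rangle-\varphi_\rho(x)\big)\,\mathrm d\pi_Y(x).
$$
Average over $Y$, which is independent of $\rho$. Since $\int\varphi_\rho\,\mathrm d\mu=0$, we get $V(L)\ge\int\langle x,y\rangle\,\mathrm d\pi$. Thus $V\ge G$ on $(0,\infty)$, and (7) proves the first statement.

**Step 6: The relative gain.** Applying (5) to two sublevel sets of the convex function $f$ shows that $Q_f(m)$ is convex in $\log m$. Therefore
$$
V_f(e^\ell)=-\int_0^1Q_f(ue^{-\ell})\,\mathrm du
$$
is concave in $\ell\ge0$, and it vanishes at $\ell=0$. It follows that $V(L)\ge V(k)\log L/\log k$ for $1\le L\le k$. The same inequality is trivial for $L<1$.

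The mean of $\log L$ over $[0,k/24]$ is $\log k-\log24-1\ge\log k-5$. By (7), $G_k\ge(1-5/\log k)V(k)$. If the factor is nonnegative, we conclude with $V(k)\ge G(k)$. Otherwise the claim follows from $G_k\ge0$. ∎

### B.4 Rates for the cost (Corollary 7)

By Theorem 5 and monotonicity, it suffices to prove $\Delta(L)\le C_s\kappa L^{-2/s}$ for integers $L\ge1$. Here $\kappa=\|K\|_{L^1(\mu)}$ if $s\ge3$, and $\kappa=\|K\|_{L^\infty(\mu)}$ if $s=2$. We may assume $0<\kappa<\infty$. We use a block approximation in Minty coordinates, as Carlier et al. (2023) and Eckstein and Nutz (2024) do for regularized transport.

**Coordinates.** Let $(X,Y)\sim\pi^\star(\mu,\nu)$, and write $Y=F(U)$ by a measurable selection. Put
$$
I=\max\big(1,\lceil K(X)/\kappa\rceil\big),\qquad \xi=DF(U)^\top X,\qquad W=\frac{\xi}{I\kappa}+2U\in[-1,3]^s .
$$
Let $q_i=\mathbb P(I=i)$. For a seminorm of a log-concave vector, the lemma of Borell (1974) gives $\mathbb P(K(X)>t\,\mathbb EK(X))\le Ce^{-ct}$ with universal constants. For $s=2$, we have $I=1$ almost surely. In both cases,
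$$
\sum_{i:\,q_i>0}i\,q_i^{1-2/s}\le C_s. \tag{8}
$$

For two realizations, we always have $\langle X-X',Y-Y'\rangle\le\sqrt s\,\kappa(I+I')$. If $I=I'=i$, Taylor's formula for $\langle X,F\rangle$ at $U$ and for $\langle X',F\rangle$ at $U'$ gives
$$
\langle X-X',Y-Y'\rangle\le\langle\xi-\xi',U-U'\rangle+i\kappa\|U-U'\|^2\le\frac{i\kappa}4\|W-W'\|^2. \tag{9}
$$
The last step uses $\langle a,b\rangle\le\|a+b\|^2/4$.

**Blocks.** Let $\Gamma:[0,1]\to[-1,3]^s$ be a Hilbert curve, which is onto and $1/s$-Hölder. Let $T$ be the first time at which it visits $W$. Order the realizations by $2I+T$, break ties with an independent uniform variable, and cut them into $L$ consecutive blocks of probability $1/L$.

Given the block, let $(X',Y')$ be an independent copy of $(X,Y)$. The conditional law of $X$ in each block is at most $L\mu$. Hence the law of $(X,Y')$ is a coupling bounded by $L\,\mu\otimes\nu$, and
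$$
\Delta(L)\le\mathbb E\|X-Y'\|^2-\mathbb E\|X-Y\|^2=\mathbb E\langle X-X',Y-Y'\rangle .
$$

**Estimate.** At most $Lq_i$ blocks lie entirely in $\{I=i\}$. The ranges of $T$ on these blocks have lengths $t_a$ with $\sum_at_a\le1$. By (9) and Hölder's inequality, they contribute at most
$$
\frac{C_s\,i\kappa}L\sum_at_a^{2/s}\le C_s\kappa\,i\,q_i^{1-2/s}L^{-2/s}.
$$
Among the blocks on which $I$ is not constant, at most two meet $\{I=i\}$. Together, such blocks contribute at most
$$
2\sqrt s\,\kappa\sum_ii\min(q_i,2/L)\le C_s\kappa L^{-2/s}\sum_{i:\,q_i>0}i\,q_i^{1-2/s}.
$$
Summing and using (8) proves the claim. ∎

### B.5 Sharpness (Example 6)

For the square, B.4 gives $\Delta(L)\le C/L$. A planar density bounded by $L$ has second moment at least $1/(2\pi L)$ about any point. Hence $\Delta(L)\ge1/(2\pi L)$.

In the second example, the cost of sending $x$ to $-e_j/2$ is $x_j+\|x\|^2+1/4$, and only the term $x_j$ depends on the pairing. By symmetry, its optimal mean is $\mathbb E\min_jx_j=1/d$. A density on $[0,\infty)$ bounded by $L$ has mean at least $1/(2L)$. Therefore
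$$
\frac1{2L}-\frac1d\le\Delta(L)\le b_{\lfloor L\rfloor}.
$$
For fixed $n\le k$, a target batch of size $n$ has no repetition with probability tending to one as $d\to\infty$. The conditional mean cost is always at most one. By Example 4, $b_n\to n^{-1}\sum_{i\le n}i^{-2}$, which proves both claims. ∎

### B.6 Gaussian source (Proposition 8)

Let $\overline X=\frac1k\sum_iX_i\sim\mathcal N(0,I_d/k)$. It is independent of $(X_i-\overline X)_{i\le k}$ and of the target batch. Translating all source points does not change the optimal assignment. A pair $(X,Y)\sim\overline\pi_k$ can therefore be written with
$$
X=X^\circ+\overline X,\qquad X^\circ\sim\mathcal N\big(0,(1-1/k)I_d\big),\qquad\overline X\ \text{independent of }(X^\circ,Y). \tag{10}
$$

**Exponent.** The maximum of $\int\langle x,y\rangle\,\mathrm d\pi$ over $\Pi(\mu,\nu)$ is $b_1/2$. By (10),
$$
b_1-b_k=2\,\mathbb E\langle X^\circ,Y\rangle\le\sqrt{1-1/k}\;b_1,
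$$
so $b_k\ge b_1/(2k)$. If $\nu$ is not a point mass, then $b_1>0$, because $\mu\otimes\nu$ is not induced by a map. Together with $b_k\ge\Delta(k)$, this bounds the exponent of $b_k$ from above by the stated minimum.

Conversely, if $\Delta(L)=O(L^{-\alpha})$ with $0\le\alpha<1$, then Theorem 5 gives $b_k=O(k^{-\alpha})$. This proves the reverse inequality.

**Flow.** Let $\gamma_t$ be the density of $\mathcal N(0,(1-t)^2I_d/k)$, and put $R_t=(1-t)X^\circ+tY$. By (10), for $t<1$,
$$
u_t(z)=\frac{\mathbb E[(Y-z)\,\gamma_t(z-R_t)]}{(1-t)\,\mathbb E[\gamma_t(z-R_t)]}.
$$
The denominator is positive. Since $\mathbb E\|Y\|<\infty$, dominated convergence shows that $u$ and $\nabla_zu$ are continuous on $[0,1)\times\mathbb R^d$. In particular, solutions of the ODE are unique. By Jensen's inequality,
$$
\int_0^1\!\!\int\|u_t\|^2\,\mathrm d\mu_t\,\mathrm dt\le\mathbb E\|Y-X\|^2<\infty. \tag{11}
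$$

We use Proposition 8.1.8 of Ambrosio et al. (2005). It applies to a weakly continuous solution of the continuity equation on $[0,\tau]$ whose velocity is integrable against $\mathrm d\mu_t\,\mathrm dt$, and is locally bounded and locally Lipschitz uniformly in time. It states that the characteristics exist on $[0,\tau]$ for $\mu_0$-a.e. initial point and push $\mu_0$ to $\mu_t$.

Letting $\tau\uparrow1$ gives $\phi_t$ on $[0,1)$. By (11), $\mathbb E\int_0^1\|\dot\phi_t(X)\|^2\,\mathrm dt<\infty$. Almost every trajectory therefore has finite length and converges. The limit has law $\nu$, because $\mu_t\to\nu$ weakly.

**Errors.** Conditional expectation is an orthogonal projection, and $\phi_t(X)$ has the law of $Z_t$. Thus
$$
\mathbb E\|Y-X\|^2=\int_0^1\mathbb E\|Y-X-u_t(Z_t)\|^2\,\mathrm dt+\int_0^1\mathbb E\|\dot\phi_t(X)\|^2\,\mathrm dt .
$$
The time average of $\dot\phi_t(X)$ is $\phi_1(X)-X$. The last integral therefore equals
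$$
\int_0^1\mathbb E\|\dot\phi_t(X)-(\phi_1(X)-X)\|^2\,\mathrm dt+\mathbb E\|\phi_1(X)-X\|^2 .
$$
Subtracting $W_2^2(\mu,\nu)$ gives the identity. The third quantity is nonnegative because $(\phi_1)_\sharp\mu=\nu$. ∎
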